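# Reservation Decoding: The Exact Limit of Inference-Time Search for Constrained Slate Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative recommender system builds a slate one item at a time. Each choice changes the scores of the remaining items, and the finished slate must meet quotas. How much relevance can a decoder extract from such a model, and at what cost in forward passes? We answer this question to leading order in the Gaussian temporal-consistency model of Moor et al., with independent perturbations for different prefixes. We allow arbitrary base scores, any catalogue size $M\ge K$, where $K$ is the slate length, and arbitrary constraints on category counts.

Our main result is an exact algorithmic threshold, given by a convex hull formula. A new decoder, which reserves items in advance and searches for prefixes that raise their scores, attains it with $KM^2$ passes and no constraint violation. Exceeding it takes $M^{\Omega(K)}$ passes, unconditionally. We also determine the value of the optimal slate and the best value attainable with $KM^{o(1)}$ passes.

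These formulas reveal a phase transition. With equal base scores and a large catalogue, near-optimal decoding is exponentially hard when a quota of scarce items fills less than half of the slate, and polynomial when it fills at least half.

## 1 Introduction

Autoregressive recommender systems (RS) score each candidate item given the items already shown. When slates must also satisfy exposure or diversity targets, it is attractive to enforce these in the decoder and leave the model unchanged.

Moor et al. [1] do so with a primal-dual decoder. They assume that each selected item adds Gaussian noise of scale $\sigma$ to the scores, and give a regret bound containing a term of order $\sigma K^{3/2}\sqrt{\log M}$. However, this is also the order of the *entire* contribution of the noise to the best slate. The bound therefore cannot distinguish a decoder that exploits sequential dependence perfectly from one that ignores it. It leaves open whether one-pass decoding is near-optimal, whether search helps, and how constraints affect either answer.

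We resolve these questions by finding the exact coefficient of this term. Our contributions are:

- **Optimal Decoding Method.** We introduce reservation decoding and prove that no decoder with $M^{o(K)}$ passes improves on it to leading order, for any base scores and count constraints.
- **Exact Benchmarks.** We compute the optimal value and the limit of *narrow* decoders, which use $KM^{o(1)}$ passes. Narrow decoders include that of [1] and beam search of width $M^{o(1)}$.
- **Effect of Constraints.** We show that quotas can make search valuable where it was useless, and can remove the computational gap altogether.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the decoder and the guarantees, Section 5 evaluates the formulas, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

*Constrained Decoding.* The primal-dual decoders of [1], and of Tomasi et al. [2] for diffusion models, come with upper bounds on regret and constraint violation. Grid beam search [3] enforces lexical constraints. NeuroLogic A\*esque decoding [4] credits a prefix for constraints that it is likely to satisfy later, and our beam score shares that idea. What we add is a rule for when to commit to each item, with a proof of optimality. The hardness results of [5–7] for constrained or reward-guided generation concern worst-case models.

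*Search in Random Trees.* The closest mathematical work is that of Addario-Berry and Maillard [9], who found the query threshold of the continuous random energy model [8]. Legrand and Maillard [10] analysed beam search in that model. We borrow from [9] the device of revealing whole blocks of the tree at once. In their model, the increments below a node do not depend on the path to it, and blockwise greedy search is optimal. Here a perturbation counts only if its item is selected later, so the decoder also decides which parts of the noise matter. This produces a different threshold and calls for different arguments on both sides.

*Algorithmic Thresholds.* Our simplest unconstrained case has approximation ratio $2\sqrt2/3$. The same ratio arises for large average submatrices [11], where it is optimal among online algorithms [12]. Huang and Sellke [13] obtain thresholds for multi-species spin glasses within a class of stable algorithms. Our lower bound restricts only the number of passes. To compute the optimum, we combine a second moment bound with concentration, following Frieze [14].

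## 3 Generative Recommender System as Tree Search

### 3.1 Scores and Decoders

There are $M$ items. A *prefix* is a sequence of at most $K$ distinct items, and a *slate* is a prefix of length $K$. Item $j$ has a known base score $\mu_j\in\mathbb R$.

**Assumption 1.** The score of item $j$ after prefix $u$ is
$$p(j\mid u)=\mu_j+\sigma X_j(u),\qquad X_j(u)=\sum_{l=1}^{|u|}\epsilon_j(u_{1:l}),$$
where $\sigma>0$ and the $\epsilon_j(u)$ are independent standard Gaussians.

This is the temporal consistency assumption of [1], with the joint law across prefixes specified. The analysis in [1] works with a single table of scores. To compare different slates, we let each prefix produce its own perturbation. Gaussian scores are not normalised probabilities, here or in [1].

The reward of a slate $t$ is
$$\mathrm{Reward}(t)=\sum_{k=1}^K p(t_k\mid t_{1:k-1})=\mu(t)+\sigma X(t),$$
where $\mu(t)=\sum_k\mu_{t_k}$ and $X(t)=\sum_{l<k}\epsilon_{t_k}(t_{1:l})$.

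A *forward pass* at $u$ returns all scores at $u$ and at the prefixes of $u$. A *decoder* makes passes adaptively and outputs a slate. It may use randomness and unlimited computation.

### 3.2 Multiobjective Setting

The items are partitioned into $C$ *classes*. Feasibility may be any satisfiable condition on the numbers of items taken from each class. This covers the target $\sum_k b(t_k)\ge R$ of [1] for binary or discretised $b$, several simultaneous targets, and non-linear constraints.

Limits are taken along any sequence of instances with $K\to\infty$, $M\ge K$ and $C=M^{o(1)}$. The natural scale of $X$ is
$$U=K^{3/2}\sqrt{\log M}.$$

Let $r_j$ be the rank of item $j$ by base score within its class, with rank 1 best and ties broken arbitrarily. With $\log_+=\max(\log,0)$, set
$$\kappa=\log K,\qquad s_j=\log_+(r_j/K),\qquad h_j=\kappa+s_j .$$
Thus $s_j$ measures the freedom to replace $j$ without losing base score or feasibility, and $\kappa$ measures the freedom to reorder the slate.

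## 4 Search-Based Inference

### 4.1 Reservation Decoding

Choosing the best of $e^h$ independent sums of $v$ noise terms gains about $\sqrt{2hv}$. A one-pass decoder applies its choice at position $i$ to the $i-1$ terms in that item's score. If the item has few substitutes, these terms are wasted. Suppose instead that we *reserve* the item early and show it later. Every intervening choice can then be used to raise its score.

**The hull.** Fix a feasible set $S$ of $K$ items, called the *template*. Index its items as *slots* $1,\dots,K$ in order of increasing rank. Consider the greatest convex minorant, or *hull*, of the points
$$\Big(h_1+\dots+h_m,\ \tbinom m2\Big),\qquad m=0,\dots,K.$$
Let $\rho_i$ be its slope between the abscissae of points $i-1$ and $i$. We will allot $v_i=\rho_ih_i$ noise terms to slot $i$.

**The beam.** A *state* $(u,Q)$ consists of a prefix and a set of reserved items. Its score is
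$$\sum_{k\le|u|}p(u_k\mid u_{1:k-1})+\sum_{j\in Q}p(j\mid u).$$
An item outside $u$ and $Q$ is *available* for slot $i$ if it is that slot's template item, or a non-template item of the same class.

> **Algorithm 1: Reservation Decoding**
>
> Start with the state $(\emptyset,\emptyset)$. Apply each instruction of the schedule below to every state $(u,Q)$:
>
> - RESERVE$(i)$: add to $Q$ the item available for $i$ with the largest $p(j\mid u)$.
> - PLACE$(i)$: replace the state by all $(uj,Q)$ with $j$ available for $i$.
> - RELEASE: replace the state by all $(uj,Q\setminus\{j\})$ with $j\in Q$.
>
> After each instruction, keep the $M$ best states. At the end, return the best slate.

**The schedule.** The schedule depends only on the template. To leave a margin, we build it from the *trimmed* values $s_i=\log_+\big(r_i/(200K\log M)\big)$, recomputing $h_i$, $\rho_i$ and $v_i$ accordingly.

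The points lying on the hull split the slots into *segments* $\{a+1,\dots,b\}$, each with a constant slope $\rho$. In a segment, put $q=\lfloor\kappa\rho\rfloor$. Start from $w_i=\lfloor v_i\rfloor+1$, and repeatedly decrease by one the first entry that exceeds $a$, until $\sum w_i=\sum(i-1)$ over the segment. Call slot $i$ *rich* if $w_i\ge i$, and *poor* otherwise.

Starting with *credit* $c=0$, run the following rounds for $m=a,\dots,b-1$.

1. Issue RESERVE$(i)$ for each poor slot with $w_i=m$. These slots start *waiting*. Let $n$ be the number of waiting slots.
2. If $c\ge n-1$, issue RELEASE, retire the first waiting slot, and subtract $n-1$ from $c$.
3. Otherwise, issue PLACE$(p)$ for the first unretired rich slot $p$, retire it, and add $w_p-m-n$ to $c$.

Concatenate the instructions of the segments. Whenever the next segment has a larger $q$, postpone the current segment's last instruction, which is a RELEASE. Execute the postponed instructions at the very end, in reverse order. Retiring slots is only bookkeeping: the beam decides which item is released.

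### 4.2 Theoretical Analysis

For a set $S$ with untrimmed values $s_1\le\dots\le s_K$ and mean $\bar s$, define
$$G_1(S)=\sum_{i=1}^K\sqrt{2(i-1)s_i},\qquad G_2(S)=\sum_{i=1}^K h_i\sqrt{2\rho_i},$$
$$G_3(S)=K^{3/2}\int_0^1\sqrt{\bar s+2\kappa x}\,dx .$$
Applied to a slate, these refer to its set of items. The three thresholds are the deterministic numbers
$$V_d=\max_{S\text{ feasible}}\{\mu(S)+\sigma G_d(S)\},\qquad d=1,2,3.$$
The first two statements form our main result.

**Statement 1.** *For any feasible template $S$, Algorithm 1 makes at most $KM^2$ passes and always returns a feasible slate. With probability $1-o(1)$, its reward is at least $\mu(S)+\sigma G_2(S)-o(\sigma U)$. The best template therefore attains $V_2-o(\sigma U)$.*

*Proof.* See Appendices A.2 and A.3.

**Statement 2.** *For every $\delta>0$ there is $c_\delta>0$ such that, for all large $K$, the output $T$ of any decoder making at most $M^{c_\delta K}$ passes satisfies*
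$$\Pr\big(X(T)>G_2(T)+\delta U\big)\le M^{-c_\delta K}.$$
*In particular, it finds a feasible slate with reward above $V_2+\delta\sigma U$ with probability at most $M^{-c_\delta K}$.*

*Proof.* See Appendix A.4.

Raising the budget from $KM^2$ to $M^{o(K)}$ thus gains nothing to leading order. The next two statements describe much smaller and much larger budgets.

**Statement 3.** *A decoder with $K$ passes returns a feasible slate with reward at least $V_1-o(\sigma U)$, with probability $1-o(1)$. Conversely, with probability $1-o(1)$, the output $T$ of any narrow decoder satisfies*
$$X(T)\le\sum_{k=1}^K\sqrt{2(k-1)s_{T_k}}+o(U)\le G_1(T)+o(U).\tag{1}$$

*Proof.* See Appendix A.5.

**Statement 4.** *With probability $1-o(1)$, the best feasible slate has reward $V_3+o(\sigma U)$.*

*Proof.* See Appendix A.6.

Choosing the template requires no passes. For fixed $C$ and $\delta$, a template within $\delta\sigma U$ of the best can also be found in polynomial time. Round each $s_j$ down to a multiple of $\delta^2\log M$, and group items by class and rounded value. Then enumerate how many items to take from each group, always taking those with the best base scores. Inequality (2) in the appendix bounds the loss.

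## 5 Analytical Evaluation

We evaluate the formulas in two settings with all base scores zero. Rewards are stated in units of $\sigma K^{3/2}\sqrt{2\log M}$.

### 5.1 A Quota of Scarce Items

Let $K=M^{o(1)}$. Suppose that a fraction $\varphi\in[0,1)$ of the slate must come from a designated class of size $M^{o(1)}$. In a best template, $h_i/\log M$ tends to 0 on the first $\varphi K$ slots and to 1 on the rest.

After rescaling, we need the hull of the curve $((x-\varphi)_+,x^2/2)$ for $x\in[0,1]$. It runs straight from the origin to the point with $x=\min(2\varphi,1)$, and then follows the curve. Hence
$$V_1\to\tfrac23\big(1-\varphi^{3/2}\big),\qquad V_3\to\sqrt{\tfrac{1-\varphi}2},\qquad
V_2\to\begin{cases}\tfrac23-\tfrac{\sqrt2}3\varphi^{3/2},&\varphi\le\frac12,\\[3pt]\sqrt{\tfrac{1-\varphi}2},&\varphi\ge\frac12.\end{cases}$$

The multiplier update of [1] aims to meet the quota at an even pace. By (1), a narrow decoder that has $\varphi k+o(K)$ designated items in its first $k$ positions, for all $k$, obtains at most $\frac23(1-\varphi)$.

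| Quota $\varphi$ | Narrow, evenly paced (at most) | Best narrow | Algorithm 1 | Optimum |
|---|---|---|---|---|
| 0 | 0.667 | 0.667 | 0.667 | 0.707 |
| 1/4 | 0.500 | 0.583 | 0.608 | 0.612 |
| 1/2 | 0.333 | 0.431 | 0.500 | 0.500 |
| 3/4 | 0.167 | 0.234 | 0.354 | 0.354 |

Without a quota, one pass per position is as good as any subexponential search. With any positive quota, Algorithm 1 beats every narrow decoder, by a factor that is unbounded as $\varphi\to1$.

For $\varphi<1/2$ the hull is not a straight line, so Cauchy–Schwarz gives a strict gap between the limits of $V_2$ and $V_3$. Near-optimal decoding then needs $M^{\Omega(K)}$ passes. For $\varphi\ge1/2$, $KM^2$ passes suffice.

The best narrow decoder shows scarce items first, which is consistent with the per-position observations in [1]. Algorithm 1 reserves them first and shows them gradually.

### 5.2 Re-ranking

Now remove the constraint and let $M=K^\gamma$ with $\gamma\ge1$. Then $V_1\to\frac23\sqrt{1-1/\gamma}$, whereas $V_2\to\frac23$. In pure re-ranking, where $M=K$, we also have $V_3\to\frac23$. Narrow decoders then capture a vanishing share of the available gain, and Algorithm 1 captures all of it.

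## 6 Conclusions

We determined the best reward that subexponential search can achieve in constrained slate generation under Assumption 1, and attained it with polynomially many passes. The gain over narrow decoding comes from choosing an item earlier than it is shown.

The results are asymptotic, rely on independence across prefixes, and have not been tested on trained models. The budget $KM^2$ is also large for a full catalogue. The exact trade-off between $KM^{o(1)}$ and $KM^2$ passes remains open.

## Appendix A: Proofs

Auxiliary notation is local to each proof.

### A.1 Preliminaries

We use Gaussian concentration [15, Theorem 5.6]. If $F$ is a $\Lambda$-Lipschitz function of independent standard Gaussians, then each tail of $F-\mathbf EF$ beyond $x>0$ has probability at most $e^{-x^2/(2\Lambda^2)}$.

For non-negative numbers with $\sum v_i\le K^2/2$, Cauchy–Schwarz gives
$$\sum_i\sqrt{2v_i(x_i+\Delta_i)}\le\sum_i\sqrt{2v_ix_i}+K\Big(\sum_i\Delta_i\Big)^{1/2}.\tag{2}$$
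Summing over ranks gives
$$\sum_{j=1}^Me^{-s_j}\le\Gamma K,\qquad\Gamma=C(1+\log M)=M^{o(1)}.\tag{3}$$

**Lemma 1.** *Let $A>0$ and $E\ge0$. Among at least $2Ae^E$ independent standard Gaussians, at least $A$ exceed $\sqrt{2E}-1$, except with probability $e^{-A/24}$.*

*Proof.* Let $x=\sqrt{2E}$ and let $\phi$ be the Gaussian density. Then
$$\Pr(|Z-x|<1)=e^{-E}\int_{-1}^1\phi(y)\cosh(xy)\,dy\ge\tfrac23e^{-E}.$$
The expected count is at least $4A/3$, and the Chernoff bound applies. ∎

Call $v\in\mathbb R_{\ge0}^K$ *admissible* if, for every $m$, its $m$ smallest entries sum to at most $\binom m2$.

**Lemma 2.** *$G_2(S)$ is the maximum of $\sum_i\sqrt{2h_iv_i}$ over admissible $v$.*

*Proof.* The vector $v_i^*=\rho_ih_i$ is non-decreasing, and its partial sums are the heights of the hull. It is therefore admissible, and its value is $G_2$.

Let $v$ be admissible. By rearrangement we may take it non-decreasing, so $v_1=v_1^*=0$. Put $\theta_i=\sqrt{2/\rho_i}$ for $i\ge2$, and $\theta_{K+1}=0$. By concavity, the value of $v$ exceeds $G_2$ by at most
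$$\tfrac12\sum_{i\ge2}\theta_i(v_i-v_i^*)=\tfrac12\sum_{m\ge2}(\theta_m-\theta_{m+1})\sum_{i\le m}(v_i-v_i^*).$$
The coefficients $\theta_m-\theta_{m+1}$ are non-negative, and vanish unless point $m$ lies on the hull. At such points the inner sum is at most zero. ∎

By (2) and Lemma 2, trimming changes $G_1$ and $G_2$ by $O(K^{3/2}\sqrt{\log\log M})=o(U)$. Appendices A.2 and A.3 use the trimmed values.

### A.2 Validity of the Schedule

**Lemma 3.** *The schedule is well defined. The credit satisfies $0\le c\le\rho\log(M/K)$, and is zero before and after the last round of a segment. In round $m$, after step 1, the prefix has length $m-q$ and $n+q$ items are reserved. A postponed RELEASE is also executed with $n+q=1+q$ reserved items.*

*Proof.* Within a segment,
$$\sum_{i=a+1}^mv_i\le\sum_{i=a+1}^m(i-1),\quad\text{with equality at }m=b.\tag{4}$$
Thus $\kappa\rho\le v_{a+1}\le a$ and $v_b\ge b-1$. Applying the latter to the preceding segment shows that $v_i\ge a-1$ throughout the current one.

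It follows that the $w_i$ are well defined and non-decreasing, with $a\le w_i\le\lfloor v_i\rfloor+1$. They also satisfy (4). Indeed, either all entries up to $m$ equal $a$, or no entry after $m$ was decreased, in which case $\sum_{i>m}w_i\ge\sum_{i>m}(i-1)$.

Let $m_i$ be the round in which slot $i$ retires. Each round costs one credit per slot still waiting at its end. Hence, in round $m$ after step 1,
$$c=\sum_{\text{retired}}(w_i-m_i)-\sum_{\text{waiting}}(m-w_i).\tag{5}$$
Let $p$ be the first unretired rich slot, or $b+1$ if there is none. We show by induction that $c\ge0$ and that all retired slots precede $p$.

*Some slot is waiting.* The hypothesis gives $m\le p-1$. If $m=p-1$, then $p\le b$, and (4) and (5) imply
$$c\le\sum_{i=a+1}^{p-1}(w_i-i+1)\le-(w_p-p+1)<0,$$
a contradiction. So the first unretired slot $i$ satisfies $i\le m+1<p$. It is poor with $w_i\le m$, and is therefore waiting. Thus $n\ge1$, and step 2 preserves the hypothesis.

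*If $p=b+1$, step 2 applies.* The unretired slots $i_1<i_2<\cdots$ are poor and satisfy $i_k\le m+k$. By (5) and the equality in (4),
$$c=\sum_k\big(m+k-1-\max(w_{i_k},m)\big).$$
All terms are non-negative, and the $n$-th equals $n-1$.

*Step 3 preserves the hypothesis.* If $p\le b$, all waiting slots precede $p$, because $w_p>m$. So $m+n\le p-1<w_p$, and step 3 increases the credit. Since $c\le n-2$ beforehand, the new credit is at most
$$w_p-m-2\le v_p-\kappa\rho=\rho s_p\le\rho\log(M/K).$$

The last round has $n=1$, so it is a RELEASE at no cost. The final credit is $\sum(w_i-m_i)=0$.

Finally, at a boundary $a$ between segments,
$$0\le\kappa(\rho_{a+1}-\rho_a)\le v_{a+1}-v_a\le1.$$
So $q$ starts at zero and increases by at most one at a time. Exactly $q$ releases have therefore been postponed before the current segment, which gives the stated lengths and sizes. Reversing the postponed releases restores their original sizes. ∎

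### A.3 Reward of Algorithm 1

Each slot contributes one item of its class, and its template item is always available to it. The output is therefore feasible. There are $K$ branching instructions, which we call *steps*, and each takes at most $M^2$ passes.

**Planned gain.** Let $\tau_i$ be the prefix length when RESERVE$(i)$ or PLACE$(i)$ is executed. Let $Q_k$ be the number of reserved items after step $k$. With $\rho$ the slope of the relevant segment, put
$$e_i=\min(s_i,\tau_i/\rho),\qquad E_k=Q_k/\rho.$$
The first segment is $\{1\}$ and has $\rho=0$; there we read $0/0$ as 0. The equality in (4) gives
$$\rho_i\ge\frac{i-1}{2\log M}.\tag{6}$$

By Lemma 3, $\tau_i=w_i-q$ for a poor slot, and $\tau_i=m_i-q\le w_i-q$ for a rich one. So $\tau_i\le\rho s_i+2$. A poor slot waits at the end of $m_i-w_i$ rounds. Therefore, within each segment,
$$\sum\tau_i+\sum Q_k=\sum m_i=\sum v_i.$$
Consequently,
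$$\sum_i\sqrt{2e_i\tau_i}+\sum_k\sqrt{2E_kQ_k}\ge\sum_{i\ge2}\sqrt{2/\rho_i}\,(v_i-2)=G_2-o(U).\tag{7}$$

**Good items exist at every prefix.** Suppose $s_i>0$, and let $u$ have length $\tau_i$. Call an item *good* if it is among the $r_i$ best of slot $i$'s class and
$$X_j(u)\ge x_i:=\sqrt{\tau_i}\,(\sqrt{2e_i}-1).$$
By Lemma 1, there are at least $100K(\log M)e^{s_i-e_i}$ good items, except with probability $M^{-4K}$. At most $2K$ are unavailable, leaving at least $2Ke^{s_i-e_i}$.

If $s_i=0$, then $w_i\le q+1\le a+1$. Since $w_{a+1}=a$, the slot is poor, and $\tau_i\le1$. For such slots put $x_i=-3\sqrt{\log M}$.

Let $\mathcal G$ be the event that the counts above hold for all slots and prefixes, and that $\epsilon_j(u)\ge-3\sqrt{\log M}$ whenever $|u|=1$. A union bound gives $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, RESERVE$(i)$ raises every state's score by at least $\mu_i+\sigma x_i$.

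**The credit pays for the search.** Put $\beta_k=\kappa+s_i-e_i$ if step $k$ is PLACE$(i)$, and $\beta_k=\log_+((Q_k+1)/2)$ if it is a RELEASE. Let $\gamma_k$ be the value of $c/\rho$ after step $k$, taken as zero initially and at postponed steps. Then
$$\gamma_k-\gamma_{k-1}\le\beta_k-E_k+\eta_k,\tag{8}$$
with the following non-negative errors:

- For PLACE$(i)$, the left side is $(w_i-\tau_i-Q_k)/\rho$, and we take $\eta_k=1/\rho$.
- For RELEASE, the left side is $(q-Q_k)/\rho\le\kappa-E_k$, and we take $\eta_k=\log(2K/(q+1))$.

By (6), $q+1\ge(m+1)/(4\log M)$ in round $m$. Hence
$$\sum_k\eta_k=O(\log K\log M+K\log\log M)=o(K\log M).$$

To absorb these errors, set $\tilde\gamma_0=0$ and
$$\tilde E_k=\min(E_k,\tilde\gamma_{k-1}+\beta_k),\qquad\tilde\gamma_k=\min(\gamma_k,\tilde\gamma_{k-1}+\beta_k-\tilde E_k).$$
With $D_k=\gamma_k-\tilde\gamma_k\ge0$, we have $D_k+E_k-\tilde E_k\le D_{k-1}+\eta_k$. This follows from (8) when $\tilde\gamma_k$ equals its second argument, and otherwise the left side is zero. Summing gives $\sum_k(E_k-\tilde E_k)=o(K\log M)$.

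**The beam follows the plan.** Put $A_k=Ke^{\tilde\gamma_k}\in[K,M]$. We claim that, after step $k$, at least $A_k$ states have score at least
$$\sum_{i\text{ processed}}(\mu_i+\sigma x_i)+\sigma\sum_{l\le k}\sqrt{Q_l}\,\big(\sqrt{2\tilde E_l}-1\big)-o(\sigma U)\tag{9}$$
for all $k\ge k_0$, where $k_0$ ends a short start-up phase and the error term does not depend on $k$.

*Start-up.* Let $k_0$ be the first step by which $\lceil\log_2K\rceil$ steps with $Q_k\ge1$ have occurred, or $K$ if there is no such step. On $\mathcal G$, at each such step every state has at least $2e^{\beta_k}$ *eligible* children. These are all its children for a RELEASE, and those obtained from good items for a PLACE. A step with $Q_k=0$ is a RELEASE with $\beta_k=0$, and changes no score.

Since $\tilde\gamma_k\le\sum_{l\le k}\beta_l$, following eligible children gives at least $A_{k_0}$ states when $k_0<K$, and at least one in any case. Pruning to the best $M$ preserves any score bound shared by at most $M$ states.

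At step $k$, the children have distinct prefixes of length $k$, and are determined by the noise at shorter prefixes. Their sums of new noise over the reserved items are therefore conditionally independent $N(0,Q_k)$ variables. With probability $1-o(1)$, all of the at most $KM^2$ such sums exceed $-3\sqrt{K\log M}$. Also, $\tilde E_k\le2\log M$. The start-up phase thus costs $O(\sigma\log K\sqrt{K\log M})=o(\sigma U)$ in (9).

*Induction.* Let $k>k_0$. If $Q_k=0$, then $A_k\le A_{k-1}$ and there is nothing to prove. Otherwise, on $\mathcal G$, the states satisfying (9) have at least
$$2A_{k-1}e^{\beta_k}\ge2A_ke^{\tilde E_k}$$
eligible children. Condition only on the noise at prefixes shorter than $k$. Whenever this count holds, Lemma 1 shows that at least $A_k$ of these children have new noise above $\sqrt{Q_k}(\sqrt{2\tilde E_k}-1)$, except with probability $e^{-K/24}$. A union bound over the steps, intersected with $\mathcal G$, completes the induction.

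The output therefore satisfies (9) with $k=K$. Replacing $\tilde E_k$ by $E_k$ costs $o(U)$ by (2). The subtracted constants and the slots with $s_i=0$ cost $O(K^{3/2}+K\sqrt{\log M})=o(U)$. Statement 1 now follows from (7). ∎

### A.4 Bound for All Subexponential Decoders

Fix $L\ge2$. Divide the positions into $L$ blocks with boundaries $0=k_0<\dots<k_L=K$ and lengths $n_\ell\le n=\lceil K/L\rceil$. For a prefix $u$ of length $k_{\ell-1}$, its *cell* consists of the vectors $\epsilon(uw)$ with $1\le|w|\le n_\ell$. Distinct cells are independent.

A *block policy* observes the whole cell of its current prefix, irrevocably chooses the next block, and repeats.

**Lemma 4.** *The output $T$ of any block policy satisfies*
$$\mathbf E[X(T)-G_2(T)]\le\big(O(L^{-1/2})+o(1)\big)U,$$
*where the implied constant is absolute.*

*Proof.* We first identify when the policy effectively commits to each item. We then bound its gain before and after that time, and show that the resulting allotment of noise terms is nearly admissible.

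Let $\mathcal F_\ell$ be the information available after block $\ell$ is chosen. For a candidate block $w$ following the current prefix $u$, put
$$g_j(w)=n_\ell^{-1/2}\sum_{l=1}^{n_\ell}\epsilon_j(uw_{1:l}),$$
and write $g_{j\ell}$ for its value at the chosen block. Given $\mathcal F_{\ell-1}$, for each fixed $w$, the $g_j(w)$ are independent standard Gaussians. With $\lambda=1-1/L$, we have $\mathbf Ee^{\lambda g_j(w)^2/2}=\sqrt L$.

A slate has at most $Kn/2$ terms $\epsilon_{t_k}(t_{1:l})$ with $l$ and $k$ in the same block. The expected maximum of their sum over all slates is at most $K\sqrt{n\log M}=O(U/\sqrt L)$. The rest of $X(T)$ is
$$X'=\sum_\ell\ \sum_{j\text{ placed after block }\ell}\sqrt{n_\ell}\,g_{j\ell}.$$

**Commitment times.** Define
$$\pi_{j\ell}=\max\Big\{e^{-s_j}/\Gamma,\ \max_{0\le r\le\ell}\Pr(j\in T\mid\mathcal F_r)\Big\}.$$
By (3), $\sum_j\pi_{j,\ell-1}\le(L+1)K$. Let $d_j$ be the first $\ell\ge1$ with $\pi_{j\ell}\ge1/L$. For $j\in T$, this is no later than the block containing $j$. For such $j$, put
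$$\alpha_j=\log\frac{\pi_{j,d_j-1}}{\pi_{j0}},\qquad\beta_j=\log\frac1{\pi_{j,d_j-1}}.$$
Both are non-negative, and $\alpha_j+\beta_j\le s_j+\log\Gamma$.

**Before commitment.** Let
$$\Delta_\ell=\sum_{j\in T:\,d_j>\ell}\Big(\frac\lambda2g_{j\ell}^2-\log\frac{\pi_{j\ell}}{\pi_{j,\ell-1}}\Big)_+ .$$
Put $z_j(w)=L\pi_{j,\ell-1}e^{\lambda g_j(w)^2/2}$. On $\{d_j>\ell\}$, we have $y:=L\pi_{j\ell}<1$ and $\Pr(j\in T\mid\mathcal F_\ell)\le y/L$. Since $y\log_+(z/y)\le\log(1+z)$ for $0<y\le1$,
$$\mathbf E\Delta_\ell\le\frac1L\,\mathbf E\max_w\sum_j\log(1+z_j(w)).$$
Given $\mathcal F_{\ell-1}$, the sum $\sum_w\prod_j(1+z_j(w))$ has expectation at most $M^n\exp(L^{3/2}(L+1)K)$. By Jensen's inequality,
$$\mathbf E\Delta_\ell\le(n/L)\log M+O_L(K).\tag{10}$$

**After commitment.** Let $P_\ell$ be the set of $j\in T$ with $d_j\le\ell$ that are placed after block $\ell$. Define
$$Y_\ell=K^{-n_\ell}\sum_w\ \prod_{j\in w}\pi_{j,\ell-1}\ \prod_{j=1}^M\big(1+\pi_{j,\ell-1}e^{\lambda g_j(w)^2/2}\big).$$
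Then $\mathbf EY_\ell\le(L+1)^n\exp(\sqrt L(L+1)K)$, so $\mathbf E\log_+Y_\ell=O_L(K)$.

Expand the last product, and retain only the term given by the chosen block and the set $P_\ell$. Every item in this term has $d_j\le\ell$, and those with $d_j<\ell$ have $\pi_{j,\ell-1}\ge1/L$. Thus
$$\frac\lambda2\sum_{j\in P_\ell}g_{j\ell}^2\le B_\ell+K\log L+\log_+Y_\ell,\qquad B_\ell:=n_\ell\kappa+\sum_{j\in T:\,d_j=\ell}\beta_j.\tag{11}$$

Put $W_\ell=n_\ell|P_\ell|$ and $\Delta=\sum_\ell(\Delta_\ell+K\log L+\log_+Y_\ell)$. Apply Cauchy–Schwarz to each item before commitment, and to each block after commitment. With (11) and (2), this yields
$$\sqrt\lambda\,X'\le\sum_{j\in T}\sqrt{2\alpha_jk_{d_j-1}}+\sum_\ell\sqrt{2B_\ell W_\ell}+K\sqrt\Delta.\tag{12}$$
By (10), $\mathbf E[K\sqrt\Delta]\le(O(L^{-1/2})+o(1))U$.

**A stack argument.** Number the items of $T$ as $1,\dots,K$ in order of $d_j$. For $\ell=1,\dots,L$, push the items with $d_j=\ell$ onto a stack in this order, and then pop $n_\ell$ items. This is possible because at least $k_\ell$ items have $d_j\le\ell$. After stage $\ell$, the stack has height $|P_\ell|$.

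Let $o_j$ be the stage at which $j$ is popped, and define
$$v_j=k_{d_j-1}+\frac{\beta_jW_{d_j}}{B_{d_j}}+\frac{\kappa W_{o_j}}{B_{o_j}}.$$
This divides each $W_\ell$ among the items in proportion to the summands of $B_\ell$. By Cauchy–Schwarz on the three parts of each item, the first two sums in (12) total at most
$$\sum_j\sqrt{2(\alpha_j+\beta_j+\kappa)v_j}\le\sum_j\sqrt{2(h_j+\log\Gamma)v_j}.\tag{13}$$

Item $j$ has $f_j=j-1-k_{d_j-1}$ items beneath it in the stack. Hence
$$\kappa W_{o_j}/B_{o_j}\le|P_{o_j}|\le f_j.$$
Fix $m$, and consider the last two parts of $v_j$ for $j\le m$.

- A stage $\ell<d_m$ pops only items $j\le m$. Its entire contribution is $W_\ell\le\sum_{j:\,o_j=\ell}f_j$.
- For each remaining item $j\le m$, the third part is at most $f_j$.
- The remaining second parts come from stage $d_m$ alone, and total at most $W_{d_m}\le nK$.

Therefore
$$\sum_{j\le m}v_j\le\sum_{j\le m}(k_{d_j-1}+f_j)+nK=\binom m2+nK.$$
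Removing total mass at most $nK$ from the earliest entries makes $v$ admissible. By Lemma 2 and Cauchy–Schwarz, (13) is at most $G_2(T)+(O(L^{-1/2})+o(1))U$. Since $G_2\le U$ and $\lambda^{-1/2}=1+O(1/L)$, the lemma follows. ∎

**Proof of Statement 2.** Set $\Phi_L(t)=X(t)-G_2(t)$. For $|u|=k_{\ell-1}$, define recursively
$$\Phi_{\ell-1}(u)=\mathbf E_u\max_w\Phi_\ell(uw),\qquad D(u)=\max_w\Phi_\ell(uw)-\Phi_{\ell-1}(u),$$
where $\mathbf E_u$ averages over the cell of $u$. Then $\Phi_0$ is the expected value of $X-G_2$ under the best block policy. By Lemma 4, we can choose $L=L(\delta)$ so that $\Phi_0\le\delta U/2$ for large $K$. Moreover, every slate satisfies
$$X(t)-G_2(t)\le\Phi_0+\sum_{\ell=1}^LD(t_{1:k_{\ell-1}}).\tag{14}$$

Each slate uses at most $nK$ variables of a cell, and maxima and averages preserve Lipschitz constants. So, given the cells above $u$, the variable $D(u)$ is a centred $\sqrt{nK}$-Lipschitz function of the cell of $u$.

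Consider a decoder with $N$ passes, and add a pass at its output. At each pass, reveal from the top down all unrevealed cells that the queried prefix meets. At most $L(N+1)$ cells are revealed. Each is selected on the basis of earlier cells and the decoder's randomness, so its contents are conditionally fresh.

By Gaussian concentration and $n\le2K/L$, the probability that some revealed cell has $D(u)>\delta U/(2L)$ is at most
$$L(N+1)\,M^{-\delta^2K/(16L)}.$$
Together with (14), this proves the statement with $c_\delta=\delta^2/(50L)$. ∎

### A.5 Narrow Decoders

**Attainment.** Take a template attaining $V_1$, and fill the positions in slot order. If the trimmed $s_i$ is zero, use the template item. These slots form a fixed prefix, whose total noise is centred with variance at most $K^2/2$. For every other slot, take the best available item.

The count of good items in Appendix A.3, now with $\tau_i=i-1$ and $e_i=s_i$, gives reward at least $V_1-o(\sigma U)$ with probability $1-o(1)$.

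**Upper bound.** For a $(K-1)\times M$ table $y$ of independent standard Gaussians, let
$$F(y)=\max_t\sum_k\Big(\sum_{l<k}y_{l,t_k}-\sqrt{2(k-1)s_{t_k}}\Big).$$
We first show that $\mathbf EF\le o(U)$. Put $\eta=1/\log M$ and
$$Z_j=\max_{1\le k<K}\frac{\big(\sum_{l\le k}y_{lj}\big)_+^2}{2(1+\eta)k}.$$
Cover $[1,K]$ by $J=O(\log^2M)$ intervals of the form $[x,(1+\eta)x]$. The exponential maximal inequality on each interval gives $\Pr(Z_j>z)\le Je^{-z}$. By (3), the variable $\Delta=\sum_j(Z_j-s_j-\log(J\Gamma))_+$ has mean at most $K$. By (2),
$$F\le\eta U+2K\sqrt{K\log(J\Gamma)+\Delta},$$
so $\mathbf EF\le o(U)$.

Now take a decoder with $N=KM^{o(1)}$ passes, and add a pass at its output. Draw independent standard Gaussian vectors $\xi_{i,l}$ in advance. Set $\epsilon(u)=\xi_{i,|u|}$ when pass $i$ first exposes $u$. This gives the correct law, since a pass exposes at most one prefix of each length.

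The noise along the output is the table $(\xi_{i_l,l})_{l<K}$ for some non-decreasing sequence $(i_l)$. There are at most $\binom{N+K}K=e^{o(K\log M)}$ such sequences, and each fixed one gives a table of independent Gaussians. The function $F$ is $K$-Lipschitz, so concentration and a union bound give the first inequality in (1). The second is the rearrangement inequality. ∎

### A.6 The Optimal Slate

For $\bar s\ge0$, define
$$\theta=\frac{\sqrt{\bar s}+\sqrt{\bar s+2\kappa}}{\sqrt K},\qquad\rho=\frac2{\theta^2},\qquad q=\kappa\rho,\qquad y=K-q\ge0.$$
Put $\vartheta(z)=\max(\theta,\sqrt{2\kappa/z})$. Direct calculation gives $\rho K\bar s=y^2/2$ and
$$G_3=\theta\Big(\frac{K^2}2+\frac{q^2}6\Big)=\int_0^Kz\vartheta(z)\,dz=\frac{K\bar s}\theta+\int_0^K\Big(\frac\kappa{\vartheta(z)}+\frac{z\vartheta(z)}2\Big)dz.\tag{15}$$
Both integrands are non-decreasing. For $1\le l<K$, let $\theta_l=\vartheta(K-l)$, which is non-decreasing in $l$. We say that $\epsilon_j(u)$ has *level* $|u|$.

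**Upper bound.** Fix a set $S$, and use the parameters for $\bar s'=\bar s+\log(e^2\Gamma)$. Given a prefix of length $l-1$ from $S$, let $F_l$ be the largest total noise at levels $\ge l$ over its completions within $S$. It is a maximum of at most $K$ variables, each the sum of an $N(0,K-l)$ variable and an independent copy of $F_{l+1}$. Here $F_K=0$.

The quantity $[F]_x=x^{-1}\log\mathbf Ee^{xF}$ is non-decreasing in $x$, and
$$[F_l]_{\theta_l}\le\kappa/\theta_l+(K-l)\theta_l/2+[F_{l+1}]_{\theta_l}.$$
Iterating, $[F_1]_\theta$ is at most the last integral in (15). By Markov's inequality, $F_1$ exceeds the value of $G_3$ at $\bar s'$ with probability at most $e^{-K\bar s'}$.

By (3), these probabilities sum over all $S$ to at most $(K/e^2)^K/K!\le e^{-K}$. Replacing $\bar s'$ by $\bar s$ changes $G_3$ by $o(U)$.

**Lower bound.** Let $S$ attain $V_3$, and use the parameters for $\bar s$. Give each slot $i$ a pool of $\max(1,\lfloor r_i/K\rfloor)\ge e^{s_i}/2$ items from the $r_i$ best of its class. Choosing the pools in order of increasing rank allows them to be disjoint.

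Arrange the slots in *decreasing* order of $s_i$, and split them into consecutive blocks of lengths between $n$ and $2n$, where $n=\lceil K/\log K\rceil$. Let $\nu$ be the law of the slate obtained by shuffling each block uniformly and drawing a uniform item from each pool. Every such slate is feasible and has base score at least $\mu(S)$.

Fix $t$ in the support of $\nu$, a length $l\ge1$, and a set $A$ of $m$ positions after $l$. Put $x=K-m\ge l$. Then
$$\nu\big(t'_{1:l}=t_{1:l},\ t_k\in t'\text{ for all }k\in A\big)\le\exp\big(-l\kappa-lK\bar s/x+o(K\log M)\big).\tag{16}$$
Indeed, the shuffles contribute a factor of at most $(e/n)^l$, and each prescribed item contributes at most $2e^{-s_i}$. The values $s_i$ in the first $l$ positions sum to within $2n\log M$ of the $l$ largest. Finally, the $l$ largest and the $m$ smallest values together sum to at least $lK\bar s/x$.

Let $J(l,A)$ be the set of terms $\epsilon_{t_k}(t_{1:r})$ with $r\le l$, and with $r<k\le l$ or $k\in A$. Let $\mathcal E(l,m)$ be the sum of $\theta_r^2/2$ over these terms. We claim that
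$$\mathcal E(l,m)\le l\kappa+lK\bar s/x,\qquad\text{that is,}\qquad\rho\mathcal E\le lq+\frac{ly^2}{2x}.\tag{17}$$
If $l\le y$, then $\rho\mathcal E\le l^2/2+lm$, and
$$lq+\frac{ly^2}{2x}-\frac{l^2}2-lm=l\Big(\frac{(x-y)^2}{2x}+\frac{x-l}2\Big)\ge0.$$
If $l>y$, then
$$\rho\mathcal E\le\sum_{r\le l}\max(K-r,q)-l(x-l)\le lq+\frac{y^2}2-l(x-l),$$
which gives (17) because $y^2/(2x)\le l$. In particular, $\mathcal E(l,m)\le K\log M$.

Let $P_t$ be the law under which each level-$r$ term of $X(t)$ has its mean shifted to $\theta_r$, and let $\Lambda_t$ be its likelihood ratio. By (15), $X(t)$ has mean $G_3-o(U)$ under $P_t$. Let $\mathcal H_t$ be the event that:

- $X(t)$ is at least this mean minus $2K$; and
- for all $l$ and $A$, the sum of $\theta_r(\epsilon-\theta_r)$ over $J(l,A)$ is at most $3K\sqrt{\log M}$.

There are at most $K2^K$ such sums, each with variance at most $2K\log M$. Gaussian tail bounds therefore give $P_t(\mathcal H_t)\ge1/2$ for large $K$. So $Z=\sum_t\nu(t)\Lambda_t\mathbf 1_{\mathcal H_t}$ has $\mathbf EZ\ge1/2$.

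Suppose that the longest common prefix of $t$ and $t'$ has length $l\ge1$. Their shared terms are exactly $J(l,A)$, where $A=\{k>l:t_k\in t'\}$. Integrating out the other terms of $t'$ gives
$$\mathbf E[\Lambda_t\mathbf 1_{\mathcal H_t}\Lambda_{t'}]\le\exp\big(\mathcal E(l,|A|)+3K\sqrt{\log M}\big).$$
For $l=0$, this expectation is at most 1. Summing with (16) and (17) gives $\mathbf EZ^2\le e^{o(K\log M)}$, and hence $\Pr(Z>0)\ge e^{-o(K\log M)}$.

Thus the maximum of $X$ over the support of $\nu$ is at least $G_3-o(U)$ with probability $e^{-o(K\log M)}$. This maximum is $K$-Lipschitz. The upper tail bound forces its mean to be at least $G_3-o(U)$, and the lower tail bound then gives the same estimate with probability $1-o(1)$. This proves Statement 4. ∎
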